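# The Regret Frontier of Piecewise-Stationary Bandits with Unknown Tails and Unbounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Genalti, Bhatt, Gatti and Metelli (2025) study bandits whose means change abruptly and whose rewards have a centered moment of order $1+\epsilon$ bounded by $v$. They leave open the case in which $v$ and $\epsilon$ are unknown. We determine, up to polylogarithmic factors, every worst-case regret guarantee attainable in that case. Rewards need only be integrable. Changes may be arbitrarily close, small or large, and their number is unknown. The attainable guarantees are sums of two terms: the minimax regret with all parameters known, and a price for the unknown tails that does not depend on the number of changes. Neither term depends on the size of the means. In particular, with $K$ arms and $T$ rounds, knowing nothing about the tails costs as much as $(T/K)^{1/3}$ additional changes. Adaptation at the minimax rate is impossible in stationary bandits, but it becomes possible at this threshold.

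## 1 Introduction

A multi-armed bandit (MAB) asks a learner to choose repeatedly among $K$ arms while seeing only the reward of the chosen one. In applications such as finance, rewards are *heavy-tailed* (HT) and their means change over time. Genalti et al. (2025) combine these features in the *heavy-tailed piecewise-stationary* (HTPS) MAB. With $\Upsilon$ changes, they prove a lower bound of order $(K\Upsilon)^{\frac{\epsilon}{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}$. Their algorithm approaches this rate when $(v,\epsilon)$ is known and the changes are large and far apart.

Dropping the knowledge of $(v,\epsilon)$ is costly even without changes, because an arm that looks poor may hide a rare large reward. For an unknown second moment, the best scale-free regret is of order $K^{1/3}T^{2/3}$ instead of $\sqrt{KT}$ (Genalti and Metelli, 2026). One might expect to pay this price again after every change.

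The HTPS model has a second difficulty: its means are unbounded, so changes can imitate tails. Take a noiseless bandit and, independently in each round with probability $p$, raise all means by a huge amount. The observations are distributed exactly as in a stationary HT bandit. Yet each realization is a noiseless instance with about $2pT$ changes, on which the regret should not depend on the height of the jumps. Estimating $v$ from the data therefore does not solve the problem.

We show that the price of unknown tails is paid once, and that unbounded means cost nothing more. The paper proceeds as follows.

- Section 2 associates with every policy an *exploration profile* and lower bounds the regret of the policy in terms of it, on all classes at once.
- Section 3 prepares the tools, including a learner for known parameters.
- Section 4 gives a tuning-free estimator that withstands both heavy tails and jumps, and the algorithm `Robust-Audit`. It matches the lower bound for every profile, which is our main result.

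Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Problem Formulation

We define the setting, the two quantities that govern the regret, and the lower bound. Throughout, $K\ge2$ and $T\ge K$ are known. The letters $c,C$ denote positive universal constants.

### 2.1 Bandit Settings

In round $t\in[T]$, the learner plays $I_t\in[K]$ and observes $X_{t,I_t}$. The rewards $X_{t,i}$ are independent, with laws fixed in advance and means $\mu_{t,i}$. Write $\mu_t^*=\max_i\mu_{t,i}$. The *gap* of arm $i$ is $\mu_t^*-\mu_{t,i}$.

**Heavy tails.** We describe a tail by the rate at which averages converge. Let $\psi(x)=\min\{|x|,x^2\}$.

**Definition 2.1 (Tail Modulus).** A *tail modulus* is a non-increasing $\varphi:[1,\infty)\to(0,\infty)$ such that $\sqrt m\,\varphi(m)$ is non-decreasing. Equivalently,
$$\varphi(m)\le\varphi(m')\max\{1,\sqrt{m'/m}\}\qquad\text{for all }m,m'\ge1.\tag{1}$$
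The set $\mathcal H_\varphi$ consists of the integrable laws whose noise $\xi=X-\mathbb EX$ satisfies
$$\mathbb E\,\psi\Big(\frac{\xi}{m\varphi(m)}\Big)\le\frac1m\qquad\text{for all real }m\ge1 .$$

Since $\psi(x)\le|x|^{1+\epsilon}$ for $\epsilon\in(0,1]$, the class $\mathcal H_{(v,\epsilon)}=\{\mathbb E|\xi|^{1+\epsilon}\le v\}$ is contained in $\mathcal H_\varphi$ for
$$\varphi_{v,\epsilon}(m)=v^{\frac1{1+\epsilon}}m^{-\frac{\epsilon}{1+\epsilon}}.$$
Every integrable law has a modulus that tends to zero, obtained from the $K$-function of Klass (1980).

**Definition 2.2 (HTPS Bandits).** A *breakpoint* is a round $t\ge2$ with $\mu_t\ne\mu_{t-1}$. The class $\mathcal B(\varphi,\Delta,\Upsilon)$ contains the instances with all laws in $\mathcal H_\varphi$, all gaps at most $\Delta$, and at most $\Upsilon$ breakpoints.

There is no bound on the means or on their jumps. The noise laws may change in every round.

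### 2.2 Learning Goal

The worst-case regret of a policy $\pi$ is
$$R^\pi(\varphi,\Delta,\Upsilon)=\sup_{\mathcal B(\varphi,\Delta,\Upsilon)}\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_{t,I_t}).$$
We ask which functions $R^\pi$ can be attained by a single policy. Unless stated otherwise, $1\le\Upsilon\le T/K$. The benchmark is the *oracle rate*
$$R^*(\varphi,\Delta,\Upsilon)=T\min\Big\{\Delta,\ \varphi\Big(\frac{T}{K\Upsilon}\Big)\Big\}+\Delta\sqrt{K\Upsilon T},$$
which we also use for non-integer $\Upsilon$.

**Definition 2.3 (Exploration Profile).** A *profile* is a non-increasing $n:(0,\infty)\to[1,T/K]$ such that $x\,n(x)$ is non-decreasing. Its *resolution* under $\varphi$ is the solution $\rho$ of $\rho=\varphi(n(\rho))$. Its *price* is
$$\Psi_n(\varphi,\Delta)=K\Delta\,n(\Delta)+T\min\{\Delta,\rho\}.$$

Informally, $n(x)$ is the number of pulls granted to an arm that looks $x$-suboptimal. The resolution is the largest advantage that the tails can hide from that many pulls.

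The function $\varphi(n(x))$ is continuous and lies between two positive constants. By (1), $\varphi(n(x))/\sqrt x$ is non-increasing. Hence $\rho$ exists and is unique, and
$$x\le\varphi(n(x))\iff x\le\rho.\tag{2}$$

### 2.3 Lower Bound

**Theorem 2.4 (Regret Lower Bound).** For every policy $\pi$ there is a profile $n$ such that, for all $\varphi$, $\Delta$ and $\Upsilon$:

1. $R^\pi(\varphi,\Delta,\Upsilon)\ge R^*(\varphi,\Delta,\Upsilon)/512$;
2. $\Psi_n(\varphi,\Delta)\le514\,R^\pi(\varphi,\Delta,0)+33\,R^*(\varphi,\Delta,1)$.

Consequently, $R^\pi\ge c\,(R^*+\Psi_n)$ on all classes simultaneously.

The hard instances have laws that are constant between breakpoints. For $\varphi=\varphi_{v,\epsilon}$ these laws lie in $\mathcal H_{(v,\epsilon)}$. All our bounds therefore also hold for the original HTPS class with maximum gap $\Delta$.

## 3 Technical Preliminaries

We record a bound on averages, fix a division of time, and analyze a learner for known parameters.

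### 3.1 Averages of Heavy-Tailed Random Variables

**Lemma 3.1.** If $\xi_1,\dots,\xi_m$ are independent noises of laws in $\mathcal H_\varphi$, then $\mathbb E|\sum_i\pm\xi_i|\le3m\varphi(m)$ for any fixed signs.

### 3.2 Duels, Cycles and Blocks

A *duel* of arm $i$ against arm $i'$ plays them in two consecutive rounds, in uniformly random order. Its *outcome* is the reward of $i$ minus the reward of $i'$. Set
$$\Lambda=\lceil\log_2T\rceil,\qquad k=128\Lambda,\qquad d=2(k+1)(\Lambda+1).$$
Let $N$ be the largest power of two with $NKd\le T$. We cut the horizon into $N$ *cycles* of $K$ *steps*, each step having between $d$ and $2d$ rounds. If $T<Kd$, our policy simply plays arm 1.

A *block* is a dyadic interval of cycles. There are at most $\Lambda$ block sizes, namely $1,2,4,\dots,N$.

The following notions are used only in the analysis, where we may assume $\Upsilon\le N$. A cycle is *dirty* if it contains a breakpoint. An interval $J$ of cycles has $u(J)$ dirty cycles and is *clean* if $u(J)=0$. Let $L$ be the largest power of two not exceeding $N/\Upsilon$, and put
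$$\omega=\varphi(L)+\Delta/\sqrt L,\qquad\|J\|=|J|+L\,u(J).$$
Over disjoint intervals, the quantities $\|J\|$ sum to at most $2N$.

A learner recommends one arm per step. Its *loss* in a cycle is the average gap of its $K$ recommendations, with gaps evaluated at the first round of the cycle. Its loss on $J$ is the sum of these losses over the cycles of $J$.

### 3.3 A Learner for Known Parameters

`Clipped-Share`$(m,\delta)$ is a fixed-share learner with clipped importance weights. Its parameters are a block size $m$ and an accuracy $\delta>0$. It sets $\beta=1/(K^2m)$ and $\eta=1/(16Km\delta)$, and starts from the uniform distribution $q$. In each step it does the following.

1. Set $p_i=(1-K\beta)q_i+\beta$, draw $I,I'$ independently from $p$, and recommend $I$.
2. Duel $I$ against $I'$, with outcome $Y$. Let $x$ be $\eta Y/p_I$ clipped to $[-\frac12,\frac12]$.
3. Set $q_i\leftarrow p_i(1+x\mathbf 1\{i=I\})/(1+p_Ix)$.

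**Lemma 3.2 (Loss of `Clipped-Share`).** Let $J$ be an interval of cycles. From any state $q$ at the start of $J$:

1. If $J$ is clean, $\delta\ge\varphi(m)$, and the gaps on $J$ are at most $\delta\sqrt m$, the expected loss on $J$ is at most $176\,\delta(|J|+\Lambda m)$.
2. If $m=L$ and $\delta\ge\omega$, the expected loss on $J$ is at most $177\Lambda\delta(\|J\|+L)$.

## 4 Regret Minimization with Unknown Tails and Unbounded Means

Our algorithm runs one copy of `Clipped-Share` and retunes it only when the data show that it needs retuning. We first explain how to compare two learners without knowing the noise.

### 4.1 `Dyadic-Projection`

A *comparison* on a block assigns $h$ ordered pairs of arms to each of its cycles and duels every pair $k$ times. For a cycle $\tau$, let $Y_{\tau,l}$ be the average, over its pairs, of the $l$-th outcome. Let $a_\tau$ be the average over its pairs $(i,i')$ of $\mu_{t,i}-\mu_{t,i'}$, where $t$ is the first round of $\tau$. We want to estimate $S(J)=\sum_{\tau\in J}a_\tau$.

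**Definition 4.1 (`Dyadic-Projection`).** For a block $J$, sort the $k$ sums $Z_l=\sum_{\tau\in J}Y_{\tau,l}$ and set $Q(J)=[Z_{(k/4)},Z_{(3k/4+1)}]$.

- If $|J|=1$, then $\widehat S(J)$ is the point of $Q(J)$ nearest to $0$.
- If $J$ has halves $J_1,J_2$, then $\widehat S(J)$ is the point of $Q(J)$ nearest to $\widehat S(J_1)+\widehat S(J_2)$.

A prefix of a block is a disjoint union of blocks of distinct sizes. Its estimate is the sum of their estimates.

**Proposition 4.2 (Error of `Dyadic-Projection`).** Consider a comparison on a block $J$ of size $j$, with pairs chosen independently of its duels. Conditionally on the pairs, with probability at least $1-T^{-3}$:

1. $|\widehat S(J)|\le j(48\varphi(1)+3\Delta)$.
2. If $J$ is clean, then $|\widehat S(J)-S(J)|\le48j\varphi(j)$.
3. Every prefix $J'$ of $J$, including $J$, satisfies
$$|\widehat S(J')-S(J')|\le\mathcal E(J):=200\,j\varphi(j)+50\Lambda\omega\|J\|.$$

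The random order of a duel makes the effect of a jump symmetric. Jumps can therefore widen $Q(J)$, but they cannot carry the whole interval away from the truth. A wide interval leaves the finer estimate unchanged, while a narrow one corrects its bias.

### 4.2 `Robust-Audit`

The algorithm keeps a scale $s\ge0$ and a block size $m$. A *tenure* is a maximal run of cycles with the same pair $(s,m)$. There are three components: an *incumbent* that plays most rounds, *censuses* that look for gaps larger than $s$, and *trials* in which a challenger tries to beat the incumbent.

Every step reserves disjoint rounds for one duel of the incumbent, $k$ census duels, and $k+1$ duels for each block size. Unused rounds play the incumbent's recommendation.

---

**Algorithm 1: `Robust-Audit`$(n)$**

Set $\tilde n=\min\{N,\max\{n,\sqrt N\}\}$, $\kappa=10^4\Lambda^2$, and $(s,m)=(0,1)$. Define
$$\Gamma(U)=\sup\{x>0:\tilde n(x)\ge NU\}\in[0,\infty],\qquad\sup\emptyset=0.$$
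At the start of each block $J$, of size $j$, draw independent uniform variables $U_J,U_J'\in(0,1)$.

1. **Incumbent.** In each tenure, run a fresh `Clipped-Share`$(m,s/\sqrt N)$. While $s=0$, use arm 1 instead.

2. **Census.** In a cycle that lies in some block $J$ with $s<\Gamma(U'_J)$, step $i$ duels arm $i$ against arm 1, $k$ times. If the inequality holds throughout $J$, this gives $K$ comparisons on $J$. The census of $J$ then *reports* $\max_i|\widehat S_i(J)|/j$.

3. **Trial.** If $s>0$ and $U_J\le\sqrt{j/N}$, launch on $J$ a challenger `Clipped-Share`$(m',2^zs)$. Here $m'$ is a uniformly random block size and $z$ is uniform on $\{-\Lambda,\dots,\Lambda\}$. In every step, duel its recommendation against the incumbent's $k$ times.
   - Abandon the trial once a prefix $J'$ has $\widehat S(J')<-\max\{\kappa s\sqrt j,\ j\,\Gamma(U_J)\}$.
   - The challenger *wins* if it completes $J$ with $\widehat S(J)>\kappa s\sqrt j$.

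4. **Update**, at the end of each cycle.
   - If the largest new report $x$ satisfies $4x>s$, set $(s,m)\leftarrow(8x,1)$.
   - Otherwise, if a challenger has won, set $(s,m)\leftarrow(s,2m)$ when $m<N$, and $(s,m)\leftarrow(2s,1)$ when $m=N$.
   - If $(s,m)$ has changed, cancel all running trials.

---

**Remark 4.3 (Prior Knowledge).** The inputs are $K$, $T$ and a profile. The profile expresses a preference among guarantees and is not an assumption on the environment. The next theorem holds for every profile on every instance.

### 4.3 Theoretical Guarantees of `Robust-Audit`

**Theorem 4.4 (Regret Upper Bound).** For every profile $n$, the policy $\pi_n=$ `Robust-Audit`$(n)$ satisfies, for all $\varphi$, $\Delta$ and $\Upsilon$,
$$R^{\pi_n}(\varphi,\Delta,\Upsilon)\le C\Lambda^{11}\Big(\underbrace{R^*(\varphi,\Delta,\Upsilon)}_{\text{(A) oracle rate}}+\underbrace{\Psi_n(\varphi,\Delta)}_{\text{(B) unknown tails}}\Big).$$

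Together with Theorem 2.4, this identifies the attainable guarantees as the functions $R^*+\Psi_n$, up to polylogarithmic factors. Part (B) does not involve $\Upsilon$. By Theorem 2.4(2), it is determined by stationary instances alone, which gives the following.

**Corollary 4.5 (Every Stationary Guarantee Lifts).** For every policy $\pi$ there is a profile $n$ such that, for all $\varphi$, $\Delta$ and $\Upsilon$,
$$R^{\pi_n}(\varphi,\Delta,\Upsilon)\le C\Lambda^{11}\big(R^\pi(\varphi,\Delta,0)+R^*(\varphi,\Delta,\Upsilon)\big).$$

**Choosing $n$ when the tails are known.** Let $n(x)$ be $(T/K)\varphi(T/K)/x$, clipped to $[1,T/K]$. Then $\rho=\varphi(T/K)$ and $\Psi_n\le2R^*(\varphi,\Delta,1)$. So $R^*$ is the minimax rate. For $\mathcal H_{(v,\epsilon)}$ the regret is
$$\widetilde{\mathcal O}\Big((K\Upsilon)^{\frac\epsilon{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}+\Delta\sqrt{K\Upsilon T}\Big),$$
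with $\Delta$ and $\Upsilon$ unknown and no condition on the spacing or size of the changes.

**Choosing $n$ when nothing is known.** A constant profile is then the best choice in the following sense.

**Corollary 4.6 (Threshold for Free Adaptation).** Let $\Upsilon_\star=(T/K)^{1/3}$.

1. With $n\equiv(T/K)^{2/3}$, for all $\varphi$, $\Delta$ and $\Upsilon$,
$$R^{\pi_n}(\varphi,\Delta,\Upsilon)\le C\Lambda^{11}R^*\big(\varphi,\Delta,\max\{\Upsilon,\Upsilon_\star\}\big).$$
2. For every $\epsilon\in(0,1]$, every $\Upsilon$ and every policy $\pi$, even one that knows $\epsilon$ and $\Upsilon$,
$$\sup_{v,\Delta>0}\frac{R^\pi(\varphi_{v,\epsilon},\Delta,\Upsilon)}{R^*(\varphi_{v,\epsilon},\Delta,\Upsilon)}\ge c\Big(\frac{\Upsilon_\star}{\Upsilon}\Big)^{\frac{3\epsilon}{2+4\epsilon}}.$$

Thus the smallest achievable worst-case ratio to the oracle rate, over all tails and gaps, is $\widetilde\Theta\big(1+\sqrt{\Upsilon_\star/\Upsilon}\big)$. One policy attains it for all $\Upsilon$.

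**Remark 4.7 (Comparison with Restarting).** Suppose the standard deviations and the means are of an unknown order $\sigma$. Restarting the optimal scale-free stationary policy at $\Upsilon$ evenly spaced breakpoints gives the bound $\sigma(K\Upsilon)^{1/3}T^{2/3}$, even if the breakpoints are announced. Corollary 4.6 gives $\sigma(K^{1/3}T^{2/3}+\sqrt{K\Upsilon T})$, up to logarithms. At $\Upsilon=\Upsilon_\star$ this is smaller by a factor $(T/K)^{1/9}$.

## 5 Conclusions

We characterized the worst-case regret attainable in HTPS bandits when the tails, the gaps and the number of changes are all unknown. The costs of unknown tails and of changes add, and the size of the means plays no role.

The results concern expected regret, a known horizon and an oblivious environment. We have not optimized the constants or the exponent $11$, and we make no claim about performance at practical horizons. Finding the exact logarithmic factors remains open.

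## A Additional Related Works

### A.1 Heavy-Tailed MABs

Bubeck et al. (2013) give the stationary rates for known parameters. Genalti et al. (2024) show that these rates are out of reach when the parameters are unknown. Genalti and Metelli (2026), building on Hadiji and Stoltz (2023), find the stationary trade-offs for guarantees that scale with an unknown raw moment. Their explore-then-commit policies correspond to our constant profiles. Do and Nguyen (2026) characterize additional assumptions under which stationary adaptation is possible. None of these works allows changes.

Our lower bound combines their hidden-reward argument with the hidden-stretch argument of Garivier and Moulines (2011). The first term of $R^*$ is the lower bound of Genalti et al. (2025). That a $\sqrt T$ term persists without noise was shown by Wei et al. (2016). What Theorem 2.4 adds is a single profile that constrains a policy on all classes at once.

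### A.2 Non-Stationary MABs and Algorithmic Ideas

For bounded rewards, Auer et al. (2019) and Wei and Luo (2021) adapt to an unknown number of changes. Our launch probability $\sqrt{j/N}$ comes from this line of work. The closest design we know is that of M. Zhang (2026), who, for bounded adversarial losses, retunes a fixed-share learner when learners on dyadic intervals outperform it. X. Zhang (2026) treats bounded rewards with supplied variance and variation budgets. All of these methods rely on a known reward range.

`Clipped-Share` combines fixed share (Herbster and Warmuth, 1998; Auer et al., 2002) with probability-dependent truncation (Huang et al., 2022). Its mixing term plays the role of the bonus of Cheng et al. (2024). Randomizing to cancel a common baseline appears in Greenewald et al. (2017). `Dyadic-Projection` draws on the median of means and on the comparison across scales of Lepski (1991).

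## B Proofs

### B.1 Proof of Theorem 2.4

**Step 1 (Hidden rewards).** For $m\ge1$, let $\mathrm{Sp}(\delta,m)$ pay $\delta m$ with probability $1/m$ and $0$ otherwise. Its mean is $\delta$, and its noise satisfies $\mathbb E|\xi|\le2\delta$ and $\mathbb E\xi^2\le\delta^2m$.

If $2\delta\le\varphi(m)$, this law is in $\mathcal H_\varphi$. To check the condition at $m'\le m$, use $\psi(x)\le|x|$. To check it at $m'\ge m$, use $\psi(x)\le x^2$ and (1). When $\varphi=\varphi_{v,\epsilon}$, Hölder's inequality also gives
$$\mathbb E|\xi|^{1+\epsilon}\le(2\delta)^{1-\epsilon}(\delta^2m)^\epsilon\le v.$$
Point masses, including $\mathrm{Sp}(\delta,1)$, belong to every class.

We use the following coupling. Suppose an arm pays $0$ on some set of rounds, and replace its law there by $\mathrm{Sp}(\delta,m)$. Run the policy on both instances with common randomness. The runs agree until a nonzero reward of the new law is observed. The probability that this happens by a given round is at most $1/m$ times the expected number of pulls of that arm in those rounds, up to the given round, in the original instance.

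**Step 2 (The oracle rate).** Fix $\delta>0$ and $m\ge1$. Take $M=\lceil\Upsilon/2\rceil$ consecutive segments of $\ell=\lfloor T/M\rfloor$ rounds. Any leftover rounds keep the last laws. Put $h=\lfloor\min\{\ell,\sqrt{mK\ell}\}\rfloor$.

We fix the segments one at a time. In the *baseline*, arm 1 pays $\delta/2$ and the other arms pay $0$. With the earlier segments fixed, let $A$ be the expected number of pulls of arms other than 1 in the current segment under the baseline.

If $A\ge h/16$, keep the baseline. The segment then has regret at least $\delta h/32$.

Otherwise, take $\lfloor\ell/h\rfloor$ disjoint stretches of $h$ rounds in the segment. There are at least $K\ell/(4h)$ pairs of a stretch and an arm $i\ne1$. One of them has at most $h^2/(4K\ell)\le m/4$ expected pulls. Give that arm the law $\mathrm{Sp}(\delta,m)$ from the start of that stretch to the end of the segment.

Under the baseline, arm 1 is pulled at least $h/2$ times in the stretch with probability at least $7/8$. By the coupling, the same holds in the new instance with probability at least $5/8$. Arm 1 now has gap $\delta/2$, so the segment again has regret at least $\delta h/32$.

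The final instance has at most $2M-1\le\Upsilon$ breakpoints and gaps at most $\delta$. Since $M\ell\ge T/2$, its regret is at least
$$\frac{M\delta h}{32}\ge\frac\delta{128}\min\{T,\sqrt{mK\Upsilon T}\}.$$
Apply this first with $m=1$ and $\delta=\Delta$. Then apply it with $m=T/(K\Upsilon)$ and $\delta=\min\{\Delta,\varphi(m)/2\}$. The larger of the two bounds gives part 1.

**Step 3 (The profile of a policy).** Consider the stationary instance in which arm 1 pays $x$ and the others pay $0$. Let $a(x)$ be the smallest expected number of pulls among the arms $i\ne1$. Define
$$\bar a(x)=\min\Big\{\frac TK,\ \max\big\{1,\inf_{0<y\le x}a(y)\big\}\Big\},\qquad n(x)=\sup_{0<\lambda\le1}\lambda\,\bar a(\lambda x).$$
The function $n$ is non-increasing, and $\bar a\le n\le T/K$. Also $xn(x)=\sup_{y\le x}y\bar a(y)$ is non-decreasing. So $n$ is a profile, and it depends only on $\pi$.

For $x\le\Delta$ we have $(K-1)x\,a(x)\le R^\pi(\varphi,\Delta,0)$, and $\bar a\le1+a$. Therefore
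$$K\Delta n(\Delta)\le K\Delta+2R^\pi(\varphi,\Delta,0)\le R^*(\varphi,\Delta,1)+2R^\pi(\varphi,\Delta,0).\tag{3}$$

**Step 4 (The resolution).** Let $\delta=\min\{\Delta,\rho\}$. By (2), $\delta\le\varphi(n(\delta))$.

If $n(\delta)\ge T/(1024K)$, then (1) gives $\delta\le32\varphi(T/K)$. Hence $T\delta\le32R^*(\varphi,\Delta,1)$.

Otherwise, $\bar a(\delta/128)\le n(\delta/128)\le128n(\delta)<T/K$. So for some $x\le\delta/128$, some arm $i\ne1$ has at most $256n(\delta)\le T/8$ expected pulls in the instance of Step 3.

Give this arm the law $\mathrm{Sp}(\delta/64,m)$ with $m=1024n(\delta)$. This is allowed, because $\varphi(m)\ge\varphi(n(\delta))/32\ge\delta/32$. The coupling fails with probability at most $1/4$. In the original instance, arm $i$ is pulled at least $T/2$ times with probability at most $1/4$. In the new instance, all other arms have gap at least $\delta/128$. Hence $R^\pi(\varphi,\Delta,0)\ge T\delta/512$.

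Adding (3) gives part 2 in both cases. The last claim follows because $R^\pi$ and $R^*$ are non-decreasing in $\Upsilon$. ∎

### B.2 Proof of Lemma 3.1

Let $B=m\varphi(m)$, so that $\sum_i\mathbb E\psi(\xi_i/B)\le1$. Split each $\xi_i$ into $\xi_i\mathbf 1\{|\xi_i|\le B\}$ and $\xi_i\mathbf 1\{|\xi_i|>B\}$, and center both parts. The signed sum of the first parts has variance at most $B^2$. The signed sum of the second parts has expected absolute value at most $2B$. ∎

### B.3 Proof of Lemma 3.2

For part 1, let $*$ be an optimal arm on $J$. Fix a step, condition on the past, and let $p'$ be the next sampling distribution. The updated weight satisfies $q_*\le2p_*$, and $p'_*\ge(1-K\beta)(q_*+\beta)$. Since $K\beta\le1/2$ and $\beta\le p_*$,
$$\ln\frac{p_*'}{p_*}\ge-2K\beta+\frac{\beta}{3p_*}+\mathbf 1\{I=*\}\ln(1+x)-p_Ix.\tag{4}$$

Put $y=\eta Y/p_I$. Then $|x-y|\le2\psi(y)$ and $x^2\le\psi(y)$. Consequently,
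$$\ln(1+x)\ge x-x^2\ge y-3\psi(y),\qquad p_Ix\le\eta Y+2p_I\psi(y).$$

Given $I$, $I'$ and their order, $Y$ is a difference of means plus two noises. We have $\psi(a_1+a_2+a_3)\le9\sum_i\psi(a_i)$, so the hypotheses give $\mathbb E[\psi(Y/(m\delta))\mid I]\le27/m$. Since $\psi(\lambda a)\le(\lambda+\lambda^2)\psi(a)$ for $\lambda\ge0$,
$$p_i\,\mathbb E[\psi(y)\mid I=i]\le27\beta\Big(\frac K{16}+\frac1{256\,p_i}\Big).$$

Moreover, $\mathbb EY=0$ and $\mathbb E[\mathbf 1\{I=*\}y]=\eta\gamma$, where $\gamma$ is the expected gap of $I$. Take expectations in (4). Because $81/256<1/3$, the terms in $1/p_*$ have a nonnegative sum. We obtain
$$\mathbb E\ln(p'_*/p_*)\ge\eta\gamma-11K\beta.$$

Sum over the $K|J|$ steps, use $\beta\le p_*\le1$, and divide by $K\eta$. The expected loss is at most $16\delta(m\ln(K^2m)+11|J|)$. Part 1 follows from $K^2m\le T^2$.

For part 2, apply part 1 to each of the at most $u(J)+1$ maximal clean intervals in $J$. Each dirty cycle costs at most $\Delta\le\delta L$. ∎

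### B.4 Proof of Proposition 4.2

**Step 1 (One interval).** For a block $A\subseteq J$, put $w(A)=48|A|\varphi(|A|)+2\Delta u(A)$.

The outcome of a duel in rounds $t,t+1$ has three parts: $\pm(\mu_t^*-\mu_{t+1}^*)$ with a fair random sign, a difference of gaps, and a difference of noises. Accordingly, write
$$Z_l-S(A)=V_l+D_l+\Xi_l.$$
Here $V_l$ is symmetric and $|D_l|\le2\Delta u(A)$. Both vanish if $A$ is clean.

Given the orders of the duels, $h\,\Xi_l$ is a signed sum of $2h|A|$ independent noises. Lemma 3.1 gives $\mathbb E|\Xi_l|\le6|A|\varphi(|A|)$. Hence $|\Xi_l|\le48|A|\varphi(|A|)$ with probability at least $7/8$.

It follows that each of the events $\{Z_l\le S(A)+w(A)\}$ and $\{Z_l\ge S(A)-w(A)\}$ has probability at least $3/8$. If $A$ is clean, their intersection has probability at least $7/8$. The $Z_l$ are independent. By Hoeffding's inequality, except with probability $3e^{-k/32}\le3T^{-4}$,
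$$Q(A)\text{ meets }[S(A)-w(A),\,S(A)+w(A)],\text{ and is contained in it if }A\text{ is clean.}\tag{5}$$
There are fewer than $2N$ blocks. So (5) holds for all $A\subseteq J$ with probability at least $1-T^{-3}$. We work on this event.

**Step 2 (Induction over scales).** If an interval meets $[S-w,S+w]$, the projection of a point $y$ onto it is within $\max\{w,|y-S|\}$ of $S$.

Starting from $A$, halve blocks until each piece is clean or is a single cycle. Let $W(A)$ be the sum of $w$ over the pieces. Since $\varphi$ is non-increasing, $w(A)\le W(A)$. We claim that $|\widehat S(A)-S(A)|\le W(A)$.

- For a clean block, this is (5).
- For a single dirty cycle, it follows from the projection property and $|S(A)|\le\Delta\le w(A)$.
- For any other block, it follows by induction from the projection property and $W(A)=W(A_1)+W(A_2)$.

This proves part 2. It also proves part 1, because $W(J)\le j(48\varphi(1)+2\Delta)$ and $|S(J)|\le j\Delta$.

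**Step 3 (Prefixes).** A block $A$ that is not clean has at most $\Lambda u(A)$ pieces. By (1), $m\varphi(m)\le\omega(m+L)$ for all $m\ge1$. Also $\Delta\le\omega L$. Hence $W(A)\le50\Lambda\omega\|A\|$.

In the decomposition of a prefix, the blocks that are not clean therefore contribute at most $50\Lambda\omega\|J\|$. The clean ones have distinct sizes. By (1), they contribute at most $48j\varphi(j)\sum_{z\ge0}2^{-z/2}\le200j\varphi(j)$. ∎

### B.5 Proof of Theorem 4.4

Step 1 sets up the analysis. Steps 2 and 3 show that the scale $s$ is seldom too small and does not grow too large. Steps 4 and 5 show that a poor incumbent is removed before it does much harm. Steps 6 and 7 add the cost of exploration.

**Step 1 (Setup).** If $T<2dK\Upsilon$, the trivial bound $\Delta T\le\sqrt{2d}\,\Delta\sqrt{K\Upsilon T}$ suffices. Otherwise $\Upsilon\le N$.

The function $\tilde n$ is a profile. In this proof, $\rho$ denotes its resolution, and $r=\omega+\rho$. We will use
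$$\Upsilon\Delta\le Nr,\qquad\Delta\le r\sqrt N,\qquad\varphi(N)\le r.\tag{6}$$
For $x>0$ we have $\mathbb P(\Gamma(U)\ge x)=\tilde n(x)/N$. Therefore
$$\mathbb E\min\{\Gamma(U),\Delta\}\le\int_0^\Delta\min\Big\{1,\frac{\Delta\tilde n(\Delta)}{Nx}\Big\}dx\le\frac{\Lambda\Delta\tilde n(\Delta)}N.\tag{7}$$

We analyze a variant in which census reports are capped at $48\varphi(1)+3\Delta\le48r\sqrt N$. By Proposition 4.2(1), it agrees with the algorithm except with probability $2NKT^{-3}\le1/T$. The two expected regrets thus differ by at most $\Delta$.

When studying a tenure, we condition on the history at its start and extend it *virtually* to the horizon. That is, we let its incumbent and its trials continue on their own rounds as if $(s,m)$ never changed. We likewise complete abandoned trials and interrupted censuses. Since these components use disjoint rounds, the following hold.

- The virtual incumbent is independent of the variables $U_J$ and of the challengers.
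- Given the virtual incumbent, the trials of different blocks are independent, and Proposition 4.2 applies to each.
- If a virtual challenger wins on $J$, the actual tenure ends no later than $J$ does.

Write $g(J)$ and $g'(J)$ for the losses of the incumbent and the challenger. In a trial, $S(J')=g(J')-g'(J')$ for every prefix $J'$.

**Step 2 (The scale is seldom below the gaps).** Let $\Delta_\tau$ be the largest gap in a clean cycle $\tau$. Call the cycle *blind* if $\Delta_\tau>2s$. We show that
$$\mathbb E\sum_{\tau\text{ blind}}\Delta_\tau\le C\Lambda Nr.\tag{8}$$
Cycles with $\Delta_\tau\le300r$ contribute at most $300Nr$. The others satisfy $\lambda<\Delta_\tau\le2\lambda$ for one of at most $\Lambda$ levels $\lambda=300r\,2^z<\Delta$, with $z\ge0$. A blind cycle at level $\lambda$ has $s<\lambda$.

Fix $\lambda$, and let $j$ be the smallest power of two with $192\varphi(j)\le\lambda$. By (1), $j\le\min\{L,\tilde n(\rho)\}$.

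Consider a clean block $J$ of size $j$ that has a gap above $\lambda$ and starts with $s<\lambda$. Some arm's mean differs from that of arm 1 by more than $\lambda/2$. Given the past, with probability at least $\tilde n(\lambda)/(2N)$ we have $\Gamma(U'_J)\ge\lambda$ and Proposition 4.2(2) holds for that arm. In that case either $s$ reaches $\lambda$ during $J$, or the census is completed and reports more than $\lambda/4$. Either way, $s\ge\lambda$ from then on.

The expected number of such blocks is thus at most $2N/\tilde n(\lambda)$. At most $\Upsilon$ blocks of size $j$ are not clean. So level $\lambda$ contributes at most
$$2\lambda j\big(\Upsilon+2N/\tilde n(\lambda)\big).$$

If $j=1$, this is at most $CNr$, by (6) and $\tilde n\ge\sqrt N$. If $j>1$, minimality gives $\lambda\le300\varphi(j)$. Then $\lambda j\Upsilon\le300L\varphi(L)\Upsilon\le300Nr$, and
$$\frac{\lambda j}{\tilde n(\lambda)}=\frac{\lambda^2j}{\lambda\tilde n(\lambda)}\le\frac{300^2\rho^2\tilde n(\rho)}{\rho\,\tilde n(\rho)}\le Cr.$$
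Summing over the levels proves (8).

**Step 3 (A well-tuned incumbent usually survives).** Consider a tenure with $m=L$ and $\delta:=s/\sqrt N\ge r$. By Lemma 3.2(2), its virtual incumbent has total expected loss at most $531\Lambda\delta N$.

For a block $J$ of size $j$, (1) gives $j\varphi(j)\le\sqrt{jN}\varphi(N)\le s\sqrt j$. On the event of Proposition 4.2, a win on $J$ therefore requires
$$g(J)+50\Lambda\delta\|J\|>\tfrac12\kappa s\sqrt j.$$
It also requires a launch, which is independent of $g(J)$ and has probability $\sqrt{j/N}$. By Markov's inequality, both happen with probability at most
$$\frac{2\big(\mathbb Eg(J)+50\Lambda\delta\|J\|\big)}{\kappa\delta N}.$$
Summing over blocks, some challenger wins with probability at most $1262\Lambda^2/\kappa+2NT^{-3}\le1/4$.

Let $s^*=384r\sqrt N$. A census never sets $s$ above $s^*$, and it never changes a value $s>s^*$. The first value above $s^*$, if there is one, is thus at most $2s^*$. Each further doubling requires a win in the tenure $(s,L)$. So $z$ further doublings occur with probability at most $4^{-z}$, and the final scale satisfies
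$$\mathbb E\,s_{\rm end}\le Cr\sqrt N.\tag{9}$$

For a tenure, put $\bar r=\max\{r,s/\sqrt N\}$. Each change of $s$ at least doubles it, and each value has at most $\Lambda$ tenures. Hence
$$\mathbb E\sum_{\text{tenures with }s>r}\bar r\le\Lambda\Big(\Lambda r+\frac{2\,\mathbb Es_{\rm end}}{\sqrt N}\Big)\le C\Lambda^2r.\tag{10}$$

**Step 4 (A large loss gives a challenger a chance).** Fix any tenure with $s>r$, and put
$$\bar s=\max\{s,\rho\sqrt{\tilde n(\rho)}\}.$$
Then $\bar r\le\bar s\le\bar r\sqrt N$ and $\bar s\le s\sqrt N$. Let $j_0\le N$ be the largest power of two not exceeding $(\bar s/\bar r)^2$. For a block $J$ of size $j\le j_0$, define $B_J=\bar s\sqrt j$. By (1),
$$\varphi(j)\le\max\{\rho,\ \rho\sqrt{\tilde n(\rho)/j}\}\le\bar s/\sqrt j.\tag{11}$$

Call such a block of the virtual tenure *hot* if

- $g(J)>2\kappa B_J$,
- $\bar r\|J\|\le B_J$, and
- $J$ is not a clean block with a gap above $2s$.

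We claim that, given the virtual incumbent, a challenger wins on a hot block with probability at least
$$\frac{B_J}{6\Lambda^2\kappa\,\bar rN}.\tag{12}$$

*The launch.* We need the trial to be launched with $\max\{\kappa s\sqrt j,\,j\Gamma(U_J)\}\ge\kappa B_J$. If $\bar s=s$, every launch qualifies. Otherwise it suffices that $\Gamma(U_J)\ge x:=\kappa\bar s/\sqrt j$. In this case $x\ge\rho$, so
$$\tilde n(x)\ge\frac{\rho\,\tilde n(\rho)}x=\frac{B_J}{\kappa\rho}.$$
Moreover, $\sqrt{j/N}\ge B_J/(\bar rN)$. In both cases, the event $U_J\le B_J/(\kappa\bar rN)$ is sufficient.

*The parameters.* If $J$ is clean, we ask for $m'=j$ and an accuracy in $[2\bar s/\sqrt j,\,4\bar s/\sqrt j]$. If $J$ is not clean, we ask for $m'=L$ and an accuracy in $[\bar r,2\bar r]$. Both ranges lie in $[s/\sqrt N,\,4s\sqrt N]$, so each contains one of the values $2^zs$. A suitable pair is drawn with probability at least $1/(3\Lambda^2)$, independently of $U_J$.

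*The outcome.* With these parameters, $\mathbb Eg'(J)\le1408\Lambda B_J$. For a clean block this follows from Lemma 3.2(1) and (11). For other blocks it follows from Lemma 3.2(2), because $L\le\|J\|\le B_J/\bar r$. Also $\mathcal E(J)\le250\Lambda B_J$.

By Markov's inequality and Proposition 4.2, with probability at least $1/2$ both $g'(J)$ and all prefix errors are at most $\kappa B_J/2$. Losses are nonnegative, so every prefix estimate is then at least $-\kappa B_J$, and the trial is not abandoned. At the end,
$$\widehat S(J)>2\kappa B_J-\kappa B_J\ge\kappa s\sqrt j,$$
so the challenger wins. Multiplying the three probabilities proves (12).

**Step 5 (Loss of a tenure).** Keep the tenure of Step 4. For a fixed size, list the hot blocks in time order. The tenure cannot outlast the first one on which a challenger wins. By (12) and independence, summing over the sizes gives
$$\mathbb E\sum_{\text{hot }J\text{ in the tenure}}B_J\le6\Lambda^3\kappa\,\bar rN.\tag{13}$$

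Partition the actual tenure into maximal blocks of size at most $j_0$, called *roots*. There are at most $N/j_0$ roots of size $j_0$, and at most two of each smaller size. Hence $\sum_{\rm roots}B_J\le7\bar rN$.

Starting from the roots, keep halving a block unless it is *light*, meaning $g(J)\le2\kappa B_J$, or consists of blind cycles, or is a single cycle. A clean cycle that is not blind has loss at most $2s$, so it is light. Every final piece is therefore light, made of blind cycles, or a single dirty cycle.

A block that was halved is either hot or satisfies $B_J<\bar r\|J\|$. Over blocks of the second kind, the values $B_J$ sum to at most $2\Lambda\bar rN$. Each light piece is a root or one of the two halves of a halved block, and halving decreases $B_J$. By (13), the light pieces have total expected loss at most
$$2\kappa\big(7+4\Lambda+12\Lambda^3\kappa\big)\bar rN\le C\Lambda^7\bar rN.$$

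Let $G$ be the total loss of all incumbents. In tenures with $s\le r$, a clean cycle that is not blind costs at most $2r$. Dirty cycles cost at most $\Upsilon\Delta$ in total. Together with (8) and (10), this gives
$$\mathbb EG\le C\Lambda^9Nr.\tag{14}$$

**Step 6 (Cost of censuses and trials).** If a census runs in a clean cycle $\tau$ that is not blind, then
$$\Delta_\tau\le\min\{\Delta,2s\}\le2\sum_{J\ni\tau}\min\{\Delta,\Gamma(U'_J)\}.$$
By (7) and (8), the sum of $\Delta_\tau$ over all clean census cycles has expectation at most $C\Lambda Nr+2\Lambda^2\Delta\tilde n(\Delta)$.

Now take a trial launched on a block $J$ of size $j$. The prefix before its last executed cycle is empty or did not trigger abandonment. The challenger's loss is also at most $j\Delta$. On the event of Proposition 4.2, its loss while running is therefore at most
$$g(J)+\kappa s\sqrt j+j\min\{\Gamma(U_J),\Delta\}+\mathcal E(J)+\Delta.$$
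Here $g(J)$ is the loss of the actual incumbents, and $s\le s_{\rm end}$ is the scale at the launch, which is independent of $U_J$. The failure event adds at most $j\Delta T^{-3}\le\Delta$ in expectation.

There are $N/j$ blocks of size $j$, each launched with probability at most $\sqrt{j/N}$. Their challengers have total expected loss at most
$$\mathbb EG+\kappa\sqrt N\,\mathbb Es_{\rm end}+\Lambda\Delta\tilde n(\Delta)+200\sqrt{Nj}\,\varphi(j)+100\Lambda\omega N+2\Delta\sqrt N.$$
By (1), $\sqrt{Nj}\,\varphi(j)\le N\varphi(N)$. Use (6), (9) and (14), and sum over the sizes. The expected loss of all challengers is at most $C\Lambda^{10}Nr+\Lambda^2\Delta\tilde n(\Delta)$.

**Step 7 (Conclusion).** Every round plays a census arm, or one of the draws $I,I'$ of the incumbent or of a running challenger. Given the past, $I'$ has the same law as $I$. A step has at most $2d$ rounds, and $dKN\le T$. Including the dirty cycles, the expected regret is thus at most
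$$CdK\big(\Lambda^{10}Nr+\Lambda^2\Delta\tilde n(\Delta)\big)\le C\Lambda^{10}Tr+C\Lambda^4K\Delta\big(n(\Delta)+\sqrt N\big).$$

Let $\rho_n$ be the resolution of the original profile. Since $\tilde n\ge\min\{n,N\}$, we have $\rho\le\max\{\rho_n,\varphi(N)\}$, and so $r\le2\omega+\rho_n$. Since $T/(4dK\Upsilon)\le L\le T/(K\Upsilon)$, (1) gives
$$\omega\le2\sqrt d\,\Big(\varphi\big(T/(K\Upsilon)\big)+\Delta\sqrt{K\Upsilon/T}\Big).$$
The regret is therefore at most
$$C\Lambda^{11}\Big(T\varphi\big(T/(K\Upsilon)\big)+\Delta\sqrt{K\Upsilon T}+K\Delta n(\Delta)+T\rho_n\Big).$$
It is also at most $\Delta T$, so each term may be capped at $\Delta T$. This is the stated bound. ∎

### B.6 Proof of Corollary 4.6

For $n\equiv(T/K)^{2/3}$ we have $\rho=\varphi(T/(K\Upsilon_\star))$ and $K\Delta n=\Delta\sqrt{K\Upsilon_\star T}$. Hence $\Psi_n=R^*(\varphi,\Delta,\Upsilon_\star)$, and part 1 follows from Theorem 4.4.

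For part 2, let $P$ be the supremum, which we may assume finite. Theorem 2.4 gives $P\ge1/512$ and a profile $n$ such that
$$\Psi_n(\varphi_{v,\epsilon},\Delta)\le CP\,R^*(\varphi_{v,\epsilon},\Delta,\Upsilon)\qquad\text{for all }v,\Delta.$$
Put $n_0=\sup_xn(x)$, $\ell=T/(K\Upsilon)$ and $\alpha=\epsilon/(1+\epsilon)$.

Letting $v\to0$ gives $Kn(\Delta)\le CP\sqrt{K\Upsilon T}$ for every $\Delta$. That is, $n_0\le CP\,\Upsilon\sqrt\ell$.

Next take $v=1$ and $\Delta=n_0^{-\alpha}\le\rho$. Then
$$n_0^{-\alpha}\le CP(\ell^{-\alpha}+n_0^{-\alpha}\ell^{-1/2})\le2CP\ell^{-\alpha}.$$

Eliminating $n_0$ yields $P^{1+\alpha}\ge c(\sqrt\ell/\Upsilon)^\alpha$. Since $\sqrt\ell/\Upsilon=(\Upsilon_\star/\Upsilon)^{3/2}$ and $\alpha/(1+\alpha)=\epsilon/(1+2\epsilon)$, part 2 follows.

Finally, for $\Upsilon\le\Upsilon_\star$, (1) gives $R^*(\varphi,\Delta,\Upsilon_\star)\le\sqrt{\Upsilon_\star/\Upsilon}\,R^*(\varphi,\Delta,\Upsilon)$. So part 1 matches part 2 at $\epsilon=1$. For $\Upsilon\ge\Upsilon_\star$, it matches Theorem 2.4(1). ∎
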